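# The Learning Rate of SVM-KNN Depends on the Polynomial Degree Modulo Four

Claude

*Autonomous unpublished manuscript*

## Abstract

SVM-KNN classifies a point by a support vector machine fitted to its $k$ nearest neighbors. By analogy with local polynomial regression, one expects polynomial kernels of higher degree to give faster learning rates. For the hinge loss, this expectation turns out to be wrong. We consider smooth distributions with noisy labels and weak regularization. In the plane, the kernel of degree $q$ improves on the rate $n^{-2/3}$ of the nearest neighbor vote if and only if $q\in\{5,9,13,\dots\}$. For each of these degrees, the best rate is exactly $n^{-8/11}$. In every dimension $2\le d\le25$, the quintic kernel has the exact rate $n^{-2\beta/(2\beta+d)}$ with $\beta=2+2/(d+1)$. The reason is that, near the Bayes boundary, the margins of the local machine settle on the nodes of a Gauss or a Lobatto quadrature rule, depending on $q$ modulo four.

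**Keywords:** localization, SVM-KNN, hinge loss, polynomial kernel, learning rates, quadrature

## 1. Introduction

In binary classification, a label $Y\in\{-1,1\}$ has to be predicted from an input $X\in\mathbb R^d$. The *k-nearest neighbor* rule (kNN) takes a majority vote among the $k$ training points closest to the testing point. *SVM-KNN* instead trains a support vector machine (SVM) on these points and evaluates it at the testing point (Zhang et al., 2006; Blanzieri and Melgani, 2008).

Hable (2013) proved that suitable versions of SVM-KNN are universally consistent. He also compared the step from kNN to SVM-KNN with the step from local constant to local polynomial regression. In regression, the gain from this step is well understood. A least squares fit of degree $q$ exploits $q+1$ derivatives of the regression function (Fan and Gijbels, 1996), and its sign is a correspondingly fast classifier (Audibert and Tsybakov, 2007). This suggests the question studied here: *for which degrees of the polynomial kernel does SVM-KNN with the hinge loss learn faster than the vote it replaces?*

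In the plane, and for regularization weak enough that the full degree can be used, the answer is $q=5,9,13,\dots$. Thus the quintic kernel is faster than the kernels of degree six, seven and eight, and no higher degree improves on it. Its bias has the fractional order $8/3$ in the radius of the neighborhood, even if the regression function is a quadratic polynomial.

The benchmark is the excess risk of kNN. Under smoothness conditions, it has order $1/k+(k/n)^{4/d}$, which gives the rate $n^{-4/(d+4)}$ (Hall et al., 2008). Nonnegative weights only improve the constant (Samworth, 2012). Less is known about local SVMs. Ganti and Gray (2013) prove pointwise consistency of a locally weighted linear SVM. Meister and Steinwart (2016) and Blaschzyk and Steinwart (2022) derive rates for Gaussian SVMs on the cells of a partition. Allison et al. (2026) obtain rates for Gaussian process regression on nearest neighbors, which is a least squares method, up to smoothness one. To our knowledge, no exact rate was known for SVM-KNN with the hinge loss, nor whether it can beat the rate of kNN.

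The hinge loss estimates the sign of the regression function rather than its values (Lin, 2002). In a small neighborhood that meets the Bayes boundary, the SVM therefore approximates a step by a bounded polynomial. We solve this limit problem by the link between one-sided approximation and quadrature, which goes back to Markov and Stieltjes (see Bojanic and DeVore, 1966). For odd degrees, the solution vanishes at the testing point, so the prediction is decided by the next term of an expansion. As in the analysis of the global linear SVM by Koo et al. (2008), this term involves a Hessian carried by the margins. Here the Hessian degenerates as the neighborhood shrinks, and this produces the fractional exponent.

Section 2 defines the method and Section 3 states the result. Section 4 explains it informally for the cubic and quintic kernels, and Section 5 concludes. The proof is in the Appendix.

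## 2. Setup: SVM-KNN and Its Excess Risk

Let $d\ge2$ and let $\mathcal X$ be the open unit ball of $\mathbb R^d$. The training data $(X_i,Y_i)$, $i\le n$, are i.i.d. with distribution $P$ on $\mathcal X\times\{-1,1\}$. The marginal $P_X$ has a density $p$, so distance ties have probability zero. The regression function is $m(x)=\mathbb E[Y\mid X=x]$.

Let $H$ be the reproducing kernel Hilbert space of $K(x,x')=(1+x\cdot x')^q$. As a set, it is the space $\Pi_q$ of polynomials of degree at most $q$. For a testing point $\xi$, let $I_{n,\xi}$ be the index set of its $k_n$ nearest neighbors and define
$$
f_{n,\xi}=\arg\min_{f\in H}\ \frac1{k_n}\sum_{i\in I_{n,\xi}}\big(1-Y_if(X_i)\big)_++\lambda_n\|f\|_H^2 .
$$
SVM-KNN predicts $\operatorname{sgn}f_{n,\xi}(\xi)$, where $\operatorname{sgn}0=1$. For measurability, see Hable (2013, Lemma 4). Its probability of misclassification exceeds the Bayes risk by
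$$
\mathcal E_n(P)=\int|m(\xi)|\ \mathbb P\big(\operatorname{sgn}f_{n,\xi}(\xi)\ne\operatorname{sgn}m(\xi)\big)\,P_X(d\xi). \tag{1}
$$

For a constant $M$, let $\mathcal P$ be the class of distributions with the following properties:

- $p\in C^2$ and $m\in C^3$, and their derivatives up to these orders have norm at most $M$;
- $p\ge1/M$ and $|m|\le1-1/M$;
- if $|m(x)|\le1/M$, then $|\nabla m(x)|\ge1/M$ and $|x|\le1-1/M$.

For $\theta\in[\frac14,\frac13]$, let $P_\theta$ have uniform inputs and $m(x)=|x|^2-\theta$. We fix $M$ so large that $\mathcal P$ contains all $P_\theta$.

## 3. Main Result

The neighborhoods have radius of order $r_n=(k_n/n)^{1/d}$. A polynomial of size one on such a neighborhood can have squared $H$-norm of order $r_n^{-2q}$. The following settings make all such polynomials available to the SVM.

**Settings:** Let $k_n/n\to0$ and $0<\lambda_n\le r_n^{2q+3}$. Let $d\ge2$ and $q\ge1$ satisfy one of
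$$
d=2;\qquad q\le2;\qquad q\in\{3,4\},\ d\le7;\qquad q\in\{5,6\},\ d\le25 . \tag{2}
$$
Define
$$
\beta=\begin{cases}2+\dfrac2{d+1}&\text{if }q\in\{5,9,13,\dots\},\\[2mm] 2&\text{otherwise.}\end{cases}
$$

**Theorem 1** *There are $c,C>0$, depending only on $d,q,M$, such that the following holds for all large $n$.*

*(a) In all cases,*
$$
\sup_{P\in\mathcal P}\mathcal E_n(P)\ \ge\ \sup_\theta\mathcal E_n(P_\theta)\ \ge\ c\Big(\frac1{k_n}+\Big(\frac{k_n}n\Big)^{2\beta/d}\Big).
$$

*(b) If $q\in\{5,9,13,\dots\}$ and $k_n\ge n^{4/(d+4)}\log n$, then*
$$
\sup_{P\in\mathcal P}\mathcal E_n(P)\ \le\ C\Big(\frac1{k_n}+\Big(\frac{k_n}n\Big)^{2\beta/d}\Big).
$$

The bounds are smallest for $k_n\asymp n^{2\beta/(2\beta+d)}$, and (b) permits this choice. For $q\in\{5,9,13,\dots\}$, the best rate is therefore exactly
$$
n^{-(4d+8)/(d^2+5d+8)},
$$
which is $n^{-8/11}$ in the plane. For the other degrees, no choice of $k_n$ improves on the kNN rate $n^{-4/(d+4)}$. The lower bound uses a quadratic regression function and a uniform design, so further smoothness does not help.

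Our $\lambda_n$ is smaller than in the consistency theorem of Hable (2013), which here requires at least the order $r_n^{3/2}$. Some such change is needed, as the usual variant with an unpenalized offset shows. Its solution has the form
$$
f=b+\frac1{2\lambda_nk_n}\sum_i\alpha_iY_iK(X_i,\cdot),\qquad \alpha_i\in[0,1],\quad \sum_i\alpha_iY_i=0,
$$
where $\alpha_i=1$ unless $Y_if(X_i)\ge1$. Let $D=O(r_n)$ be the largest feature space distance from $\xi$ to a neighbor. Then $|f(X_i)-f(\xi)|\le D^2/(2\lambda_n)$. If one label has a strict majority, some point with that label has $\alpha_i<1$. So for $\lambda_n>D^2/2$, this variant returns exactly the majority label.

## 4. An Illustrative Example

This section is heuristic and is not used in the proofs. Let $d=2$ and rescale a neighborhood of radius $r$ to the unit disc, with coordinates $(u,v)$. Near the Bayes boundary, let $m$ be proportional to $r(u+t+\kappa v^2)$. The correct prediction is $\operatorname{sgn}t$, and $\kappa\asymp r$ describes the curvature of the boundary.

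Because $m$ is small, values $|f|>1$ are expensive. The SVM thus nearly maximizes $\int mf$ subject to $|f|\le1$. For $t=\kappa=0$ and odd $q$, the solution is an odd polynomial $f_*(u)$. The prediction is decided by an even perturbation of $f_*$, which has to vanish wherever $|f_*|=1$.

For the cubic kernel, $|f_*|=1$ on the chords $u^2=\frac12$. The only such perturbation is $b(1-2u^2)$, and it gains a multiple of $b(t+\kappa/3)$. The prediction is $\operatorname{sgn}(t+\kappa/3)$. In the original scale, this is a bias of order $r^2$, as for kNN.

For the quintic kernel, $|f_*|=1$ on the chords $u^2=\frac38$ and also at the poles $(\pm1,0)$. With $w=v/\sqrt{1-u^2}$, the relevant perturbations are
$$
\big(1-\tfrac83u^2\big)(1-u^2)\,(b+b'w^2).
$$
The gain is proportional to $\int(t+\kappa w^2)(b+b'w^2)\,dw$, and the cost of restoring the constraint is proportional to $\int(b+b'w^2)^2\,dw$. Hence $b+b'w^2$ is a multiple of $t+\kappa w^2$, and the curvature does not affect the value $b$ at the center.

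This cancellation needs the common factor $1-u^2$. The term $w^2$ always carries it, since the perturbation is a polynomial. The constant term is forced to carry it by the contact at the poles. Among odd degrees, such contact occurs for $q\equiv1\pmod 4$.

The constraint is not strict, however. At each pole, the SVM violates it on a cap of area about $r$, and hence of depth about $r^{2/3}$. The cancellation fails by this relative amount, which leaves a bias of order $r^{8/3}$.

## 5. Conclusions

With the hinge loss, SVM-KNN can learn at a faster rate than kNN, but the gain is bounded and is not monotone in the degree. In the plane, Theorem 1 identifies all degrees that give a gain, and its exact size.

Several questions remain open. Outside $\{5,9,13,\dots\}$, we prove only a lower bound. Beyond the cases (2), our extremal polynomial need not be bounded by one, and the limit problem then has a different solution. Intermediate values of $\lambda_n$, which suppress only the highest degrees, are not covered either.

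## Appendix A. Preparations

Constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $d,q,M$. We write $k=k_n$.

Let $B$ be the closed unit ball, with points $z=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ and *poles* $(\pm1,0)$. For a function $g$ on $B$, let $\|g\|$ be its supremum norm, $\langle g\rangle$ its mean, and $\bar g(u)$ its mean over the slice $D_u=\{v:|v|^2\le1-u^2\}$.

For uniform $z$, the coordinate $u$ has density $\omega(u)\propto(1-u^2)^{(d-1)/2}$. The vector $w=v/\sqrt{1-u^2}$ is independent of $u$ and uniform on $D_0$. In particular, $g\in\Pi_q$ implies $\bar g\in\Pi_q$. We use the equivalence of norms on $\Pi_q$ without comment, also on rescaled slices.

Fix $\xi$ and let $r$ be the distance to its $(k+1)$-st nearest neighbor. Put
$$
\mu=m(\xi),\qquad \rho=r|\nabla m(\xi)| .
$$
Map the ball of radius $r$ around $\xi$ onto $B$ by a similarity, so that $\nabla m(\xi)$ points in the $u$-direction. From now on, $m$ and $p$ are functions of $z$. The density is zero outside the image of $\mathcal X$ and is normalized to $\langle p\rangle=1$. The SVM becomes $\hat f\in\Pi_q$, and the prediction is $\operatorname{sgn}\hat f(0)$. The local hinge risk is
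$$
\mathcal R(f)=1-\langle pmf\rangle+\Big\langle p\Big(\frac{1+m}2(f-1)_++\frac{1-m}2(-1-f)_+\Big)\Big\rangle . \tag{3}
$$

**Lemma 2** *There is a random variable $\Delta\geq0$ with $\mathbb P(\Delta>s)\le Ce^{-cks^2}$ for all $s>0$ such that, for large $n$, the following holds with probability at least $1-2e^{-k}$. We have $r\asymp r_n$, and $\hat f$ minimizes a convex function $\mathcal R+\mathcal D$, where $\mathcal D$ is Lipschitz on $\{\|f\|\le2\}$ with constant*
$$
\eta=\Delta+Cr^3 .
$$

**Proof** A ball of radius $s\le1$ around $\xi$ has probability $\asymp s^d$. Chernoff's bound gives the claim on $r$.

Given $r$, the $k$ nearest observations, in random order, are i.i.d. from $P$ conditioned on the ball. Let $\Delta$ be the Lipschitz constant, on all of $\Pi_q$, of the difference between their mean hinge loss and $\mathcal R$. Integrate the derivative of the loss along segments in $\Pi_q$. This bounds $\Delta$ by $C$ times the largest deviation between empirical and true means of the functions
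$$
Yz^\alpha\mathbf 1\{Yf(z)<1\},\qquad|\alpha|\le q,\ f\in\Pi_q .
$$
They form finitely many bounded VC-subgraph classes. The expected deviation is therefore $O(k^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1), and the bounded differences inequality gives the tail bound.

Finally, the penalty is a nonnegative quadratic form bounded by $C\lambda_nr^{-2q}\|f\|^2\le Cr^3\|f\|^2$. ∎

The remaining lemmas are deterministic statements about such a minimizer $\hat f$. For $t\in\mathbb R$, put $m_t=\rho(u+t)$ and
$$
\mathcal M_t=\arg\max\big\{\langle(u+t)f\rangle:\ f\in\Pi_q,\ \|f\|\le1\big\}.
$$

**Lemma 3** *Suppose that, along a sequence, $\rho\to0$, $t\to t_\infty\in\mathbb R$, $\|m-m_t\|=o(\rho)$, $\|p-1\|\to0$ and $\eta=o(\rho)$. Then $\hat f$ is bounded and its limit points lie in $\mathcal M_{t_\infty}$.*

**Proof** Let $T(f)\ge0$ be the last term of (3). Uniformly on $\{\|f\|\le2\}$,
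$$
\rho^{-1}\big((\mathcal R+\mathcal D)(f)-(\mathcal R+\mathcal D)(0)\big)=-\langle(u+t_\infty)f\rangle+\rho^{-1}T(f)+o(1).
$$
For fixed $s\in(1,2]$, this tends to infinity uniformly on $\{\|f\|=s\}$. By convexity, $\limsup\|\hat f\|\le1$. Now compare $\hat f$ with any $f$ in the unit ball, where $T=0$. ∎

## Appendix B. The Limit Problem

Let $N=\lceil q/2\rceil$. For even $N$, take the Gauss rule for $\omega$ with $N+1$ nodes. For odd $N$, take the Lobatto rule with $N+2$ nodes. Its nodes are $\pm1$ and the zeros of the orthogonal polynomial of degree $N$ for the weight $(1-u^2)\omega$.

Both rules are symmetric, have positive weights, and are exact up to degree $2N+1$ (Gautschi, 2004, § 1.4). Denote the nodes by $0=u_0<u_1<\cdots$ and $u_{-j}=-u_j$, and the weights by $a_j$. Then
$$
\langle(u+t)f\rangle=\sum_ja_j(u_j+t)\bar f(u_j)\qquad\forall f\in\Pi_q. \tag{4}
$$

We call the nodes with $0<|u_j|<1$ *inner nodes*. Let $\chi(u)=\prod_{0<u_j<1}(1-u^2/u_j^2)$. Put $\Omega=\chi^2$ for even $N$ and $\Omega=(1-u^2)\chi^2$ for odd $N$. In both cases $\deg\Omega=2N$, and
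$$
f_*(u)=\frac2\pi\int_0^\infty\Big(1-\frac{\Omega(u)}{\Omega(is)}\Big)\frac{u\,ds}{u^2+s^2}
$$
is an odd polynomial of degree at most $2N-1$. Since $\Omega(is)>1$ for $s>0$,
$$
1-f_*(u)=\Omega(u)\vartheta(u)\quad\text{for }u>0,\qquad\text{with }\vartheta\text{ smooth and }0<\vartheta<1. \tag{5}
$$

**Lemma 4** *Assume (2). Then $f_*(u_j)=\operatorname{sgn}u_j$ for $j\ne0$, and $|f_*|<1$ elsewhere on $[-1,1]$. Moreover, $f_*''\ne0$ at the inner nodes, and $f_*'(1)>0$ if $N$ is odd.*

**Proof** By (5), it only remains to show that $f_*>-1$ on $[0,1]$. This holds whenever $\Omega\le2$ there, which settles $N=1$.

Let $d=2$ and $u=\sin\varphi$. The orthogonal polynomials for $\omega$ are the Chebyshev polynomials $U_j$ of the second kind. For even $N$, the polynomial $u\chi$ is a multiple of $U_{N+1}$. Thus $\chi=2\sin((N+2)\varphi)/((N+2)\sin2\varphi)$, and $|\chi|\le1$.

For odd $N$, the polynomial $u\chi$ is a multiple of $U_{N+1}'$, and $U_{N+1}=\pm\cos((N+2)\varphi)/\cos\varphi$. Differentiation gives
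$$
\chi(u)=\frac{J(\varphi)}{\sin\varphi\cos^3\varphi},\qquad J(\varphi)=\int_0^\varphi\cos((N+2)s)\cos s\,ds. \tag{6}
$$
Since $J(\pi/2)=0$, we have $|J|\le\min(u,1-u)$. Hence $\sqrt\Omega=|J|/(u(1-u^2))\le4/3$, and $\Omega<2$.

For $N=2$, we have $u_1^2=3/(d+4)$ and $f_*=\frac32(u/u_1)-\frac12(u/u_1)^3$. This exceeds $-1$ on $[0,2u_1)$, and $2u_1>1$ for $d\le7$.

For $N=3$, we have $u_1^2=3/(d+6)$, so $u_1>\sin(\pi/10)$ for $d\le25$. Regard $u_1\in(\sin(\pi/10),1)$ as a free parameter. The claim holds for $u_1^2=3/8$ by the case $d=2$. If it failed somewhere, then $\min_{[0,1]}f_*=-1$ for some parameter value. By (5), $f_*>0$ on $(0,u_1]$, so this $f_*$ would alternate between $\pm1$ at six points and have norm one. It would thus be the Chebyshev polynomial $T_5$. This forces $u_1=\sin(\pi/10)$, a contradiction. ∎

By Lemma 4, the number $c_*=\max\{b:\|f_*+b\Omega\|\le1\}$ is positive. We also need the following elementary fact.

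**(Z)** *Let $h\in\Pi_q$. Suppose that $h$ and $\partial_uh$ vanish on the slices through the inner nodes and, if $N$ is odd, that $h$ and $\nabla_vh$ vanish at the poles. If $q$ is odd, then $h=0$. If $q$ is even, then $h=\Omega(u)(b+A(w))$ with a constant $b$ and a quadratic form $A$.*

Indeed, $h=\chi^2g$. For even $N$, the degree of $\chi^2$ is $2N$. For odd $N$, it is $2N-2$, and the conditions at the poles give $g=b(1-u^2)+A(v)$.

**Lemma 5** *(a) If $q$ is odd, then $\mathcal M_0=\{f_*\}$. If $q$ is even, then every $f\in\mathcal M_0$ satisfies $f\le f_*+c_*\Omega$ on $B$.*

*(b) If $q\in\{5,9,13,\dots\}$, $t>0$ and $f\in\mathcal M_t$, then $f(0)>0$.*

**Proof** (a) By (4) and Lemma 4, every $f\in\mathcal M_0$ equals $\operatorname{sgn}u_j$ on the slice through $u_j$, for all $j\neq0$. These points are extrema of $f$ on $B$, so (Z) applies to $f-f_*$. For even $q$, fixing $w$ and varying $u$ shows that $b+A(w)\le c_*$.

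(b) Note that $\bar f\in\mathcal M_t$. We first show $f(0)=\bar f(0)$. This is clear if $\bar f\equiv\pm1$. Otherwise, let $Z(u)$ be the product of $(u-y)^2$ over all $y\in(-1,1)$ with $|\bar f(y)|=1$. On these slices, $f=\bar f$ and both gradients vanish. So $Z$ divides $f-\bar f$.

Suppose that $\deg Z\le q-3$. Then $h=(u+t)(1-u^2)Z$ lies in $\Pi_q$ and vanishes wherever $|\bar f|=1$. Thus $\|\bar f+sh\|\le1+o(s)$ as $s\downarrow0$, while $\langle(u+t)h\rangle>0$. After rescaling, this contradicts optimality. Hence $\deg Z\ge q-1$, and $f-\bar f=Zg$ with $g$ affine and $\bar g=0$. It follows that $g(0)=0$.

Now suppose that $\bar f(0)\le0$. By (4), the maximal value is then at most
$$
V(t)=\sum_{j\ne0}a_j|u_j+t|=\sum_{j\ne0}a_j\max(|u_j|,t).
$$
In the same way, it is at most $\tilde V(t)$, the corresponding sum for the rule belonging to $N+1$. In each of three cases, we find a feasible polynomial that exceeds one of these bounds.

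*Case $t\le u_1$.* The polynomial $f_*+s(1-u^2)\chi$ has the value $V(t)+sa_0t$. By Lemma 4, its norm is $1+O(s^2)$. For small $s>0$, its normalization exceeds $V(t)$.

*Case $t>u_1$, $q=5$.* The constant $1$ has the value $t$, and $t-V(t)\ge a_0u_1-2a_2$. The weights are
$$
a_0=\frac{2(d+1)(d+3)}{3(d+2)(d+4)},\qquad 2a_2=\frac6{(d+2)(d+3)(d+4)} .
$$
So $a_0/(2a_2)>8>1/u_1$, and $t>V(t)$.

*Case $t>u_1$, $d=2$, $N\ge5$.* The rule for $N+1$ has nodes $\tilde u_j=\sin(j\pi/L)$ and weights $\tilde a_j=\frac2L\cos^2(j\pi/L)$, where $L=N+3$. In (6), $J>0$ on $(0,\pi/(N+2)]$. Hence $t>u_1>\tilde u_1$.

Let $F(s)$ be the $\omega$-mass of $[-s,s]$. Then $F(s)\ge s$ on $[0,1]$. For $j\ge1$, the weight $\tilde a_j$ is at most the mass of $[\tilde u_{j-1},\tilde u_j]$. Therefore $\tilde V'\le F$, and $\tilde V'=0$ on $(0,\tilde u_1)$. Also, $\tilde V(0)\le\langle|u|\rangle$ by (4) and Lemma 4 for $N+1$. Together,
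$$
\tilde V(t)\le\langle|u|\rangle+\int_{\tilde u_1}^tF\ \le\ \langle|u+t|\rangle-\tfrac12\tilde u_1^2 .
$$

For the competitor, we use the kernel of Newman and Shapiro (1964). Let $\gamma=\cos(\pi/(N+1))$, which is a zero of $U_N$. Let $R(s)$ be the multiple of $(U_N(s)/(s-\gamma))^2$ with $\int R\omega=1$. Orthogonality gives $\int sR(s)\omega(s)\,ds=\gamma$. The density $\omega$ is that of one coordinate of a uniform point $\zeta$ on the sphere $S^3$. With normalized surface measure,
$$
g(\zeta_1)=\int_{S^3}R(\zeta\cdot\zeta')\operatorname{sgn}(\zeta_1'+t)\,d\zeta'
$$
defines a polynomial of degree at most $2N-2$ with $\|g\|\le1$. Its value is
$$
\langle(\gamma u+t)\operatorname{sgn}(u+t)\rangle\ \ge\ \langle|u+t|\rangle-(1-\gamma)\langle|u|\rangle .
$$
This exceeds $\tilde V(t)$, because $\langle|u|\rangle=4/(3\pi)$ and, for $N\ge5$,
$$
\frac{4(1-\gamma)}{3\pi}\le\frac{2\pi}{3(N+1)^2}<\frac9{2(N+3)^2}\le\frac{\tilde u_1^2}2 .\qquad∎
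$$

## Appendix C. Expansion of the Local SVM

In this appendix, $\rho$ and $|t|$ are below a small constant, and $o(1)$ refers to $(\rho,t)\to0$. Put $\varepsilon=\rho^{2/(d+1)}$ for odd $N$ and $\varepsilon=1$ for even $N$. Then $\rho\le\varepsilon^{3/2}$ and $\rho=o(\varepsilon)$.

### C.1 The Linear Model

Let $\mathcal R_t$ be the risk (3) for $p=1$ and $m=m_t$. Its derivative at a nonconstant $f$ in the direction $h$ is $\langle\sigma(f)h\rangle$, where
$$
\sigma(f)=\tfrac{1+m_t}2\mathbf 1\{f>1\}-\tfrac{1-m_t}2\mathbf 1\{f<-1\}-m_t .
$$
Let $f_t$ minimize $\mathcal R_t$ among polynomials in $u$ of degree at most $2N-1$. By Jensen's inequality on slices, it also minimizes $\mathcal R_t$ on $\Pi_{2N-1}$. Lemmas 3 and 5(a) give $f_t\to f_*$. In particular, $f_t$ is nonconstant, and
$$
\langle\sigma(f_t)h\rangle=0\qquad\forall h\in\Pi_{2N-1}. \tag{7}
$$

By Lemma 4, the set $\{u\in[-1,1]:|f_t(u)|>1\}$ consists of at most one short interval near each nonzero node. Let $\nu_j$ be the integral of $(\sigma(f_t)+m_t)\omega$ over the interval near $u_j$. Test (7) with the Lagrange polynomials of the nonzero nodes. This gives
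$$
\nu_j+o\big(\max_i|\nu_i|\big)=\rho\,(a_ju_j+o(1)),
$$
so $|\nu_j|\asymp\rho$. Consequently, the subset $\{|f_t|>1\}$ of $B$ consists of

- one *slab* of thickness $\asymp\rho$ near each inner node, and
- if $N$ is odd, one *cap* of depth $\asymp\varepsilon$ at each pole.

There are exactly $2N$ points $y\in(-1,1)$ with $|f_t(y)|=1$. We call them, and their slices, *faces*. At slab faces, $|f_t'(y)|\asymp\rho$. A cap face has $|f_t'(y)|\asymp1$, radius $\asymp\sqrt\varepsilon$ and area $\asymp\rho/\varepsilon$. The Hessian of $\mathcal R_t$ at $f_t$ is $\rho[\cdot,\cdot]$, where
$$
[g,h]=\sum_yb_y\,\overline{gh}(y),\qquad b_y=\frac{(1+|m_t(y)|)\,\omega(y)}{2\rho|f_t'(y)|}\asymp\begin{cases}\rho^{-2}&\text{for slabs,}\\ \varepsilon^{-1}&\text{for caps.}\end{cases} \tag{8}
$$
This form is positive definite on polynomials in $u$ of degree at most $2N-1$. Hence $f_t$ is unique, $f_0$ is odd, and $t\mapsto f_t$ is $C^1$ by the implicit function theorem.

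### C.2 The Equivalent Kernel

For the rest of Appendix C, let $q=2N-1\ge3$, and write $[h]=[h,h]^{1/2}$. We claim that
$$
\|h\|\le C[h]\qquad\forall h\in\Pi_q. \tag{9}
$$
Otherwise, there is a sequence with $(\rho,t)\to0$, $\|h\|=1$ and $[h]\to0$. Then $h=o(\rho)$ on both faces of each slab, so $\partial_uh=o(1)$ there. On the cap faces, $h=o(\sqrt\varepsilon)$, so $\nabla_vh=o(1)$ there. Every limit point of $h$ is zero by (Z), a contradiction. By (8) and (9),
$$
[h]\le1\ \Longrightarrow\ \begin{cases}h=O(\rho)&\text{within distance }O(\rho)\text{ of a slab,}\\ h=O(\sqrt\varepsilon)&\text{within distance }O(\sqrt\varepsilon)\text{ of a cap.}\end{cases} \tag{10}
$$

We use the standard decomposition $\Pi_q=E_0\oplus\dots\oplus E_q$. Here $E_l$ is spanned by the polynomials $A(u)(1-u^2)^{l/2}S(w)$, where $\deg A\le q-l$ and $S$ is an orthogonal polynomial of degree $l$ on $D_0$. On every slice, $E_l$ is orthogonal to all polynomials in $v$ of lower degree. So the decomposition is orthogonal for $[\cdot,\cdot]$.

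Define $W_t\in\Pi_q$ by $[W_t,h]=h(0)$ for all $h\in\Pi_q$. By (9), both $[W_t]$ and $\|W_t\|$ are $O(1)$.

**Lemma 6** *(a) We have $\langle W_t\rangle\ge c$. For $t\ge0$, we have $f_t(0)\ge ct$.*

*(b) For every quadratic form $Q$, we have $|\langle QW_0\rangle|\le C\varepsilon\|Q\|$. Moreover, $\langle|z|^2W_0\rangle\ge c\varepsilon$.*

**Proof** (a) The faces converge to the nonzero nodes. So the quadrature rule and (10) give $\langle W_t\rangle=a_0\overline W_t(0)+o(1)$. Let $h(u)$ be the product of the factors $u-y$, with one face $y$ from each slab and cap. Then $\deg h\le N+1\le q$, $[h]=O(1)$ and $|h(0)|\asymp1$. Since $[\overline W_t,h]=h(0)$,
$$
\overline W_t(0)=[\overline W_t]^2\ge h(0)^2/[h]^2\ge c .
$$
Differentiating (7) in $t$ gives $[\partial_tf_t,g]=\langle g\rangle+O(\rho\|g\|)$ for polynomials $g(u)$ in $\Pi_q$. With $g=\overline W_t$, we get $\partial_tf_t(0)\ge c$. Finally, $f_0(0)=0$.

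(b) By symmetry, $W=W_0$ is even in $u$ and radial in $v$. So it suffices to study $\langle u^2W\rangle$ and $\langle|v|^2W\rangle$.

Let $G$ be the reproducing kernel, under $[\cdot,\cdot]$, of the even polynomials in $u$ of degree at most $2N-2$. Then $\overline W=G(0,\cdot)$. Let $y_1<\dots<y_N$ be the positive faces. Lagrange interpolation shows that
$$
G(x,y_i)=\frac1{2b_{y_i}}\prod_{j\ne i}\frac{x^2-y_j^2}{y_i^2-y_j^2}. \tag{11}
$$
Thus $\overline W(y_i)$ has the sign $(-1)^{i-1}$. As a polynomial in $u^2$, it therefore has all its zeros in $(y_1^2,y_N^2)$. For even $N$, this interval stays away from $0$ and $1$, so $|\overline W(1)|\asymp\overline W(0)\asymp1$. For odd $N$, (11) gives $\overline W(y_N)\asymp\varepsilon$. Beyond $y_N$, the polynomial increases with bounded derivative, so it is positive and $\asymp\varepsilon$ on the caps. In both cases,
$$
|G(0,1)|\asymp\varepsilon. \tag{12}
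$$

Equation (7) with $h=u\overline W$ reads
$$
\rho\langle u^2W\rangle=\big\langle\tfrac{1+|m_0|}2\,|u|\,\overline W\,\mathbf 1\{|f_0|>1\}\big\rangle .
$$
The slabs contribute $O(\rho^2)$. The caps contribute a positive amount $\asymp\rho\varepsilon$. Hence $-C\rho\le\langle u^2W\rangle\le C\varepsilon$.

Next, let $S(w)=|w|^2-s_0$, where $s_0=\frac{d-1}{d+1}$ is the mean of $|w|^2$. The elements of $E_2$ that are even in $u$ and radial in $v$ are the products $A(u)S(w)$ with $A$ even, $\deg A\le2N-2$ and $A(1)=0$. The $E_2$-component of $W$ is therefore
$$
\frac{S(0)S(w)}{\langle S^2\rangle}\Big(G(0,u)-\frac{G(0,1)G(1,u)}{G(1,1)}\Big).
$$
Since $|v|^2=(1-u^2)(s_0+S(w))$ and $S(0)=-s_0$, the terms with $G(0,u)$ from $E_0$ and $E_2$ cancel, and
$$
\langle|v|^2W\rangle=s_0\,\frac{G(0,1)}{G(1,1)}\,\big\langle(1-u^2)G(1,u)\big\rangle. \tag{13}
$$

The number $G(1,1)$ is the maximum of $h(1)^2/[h]^2$ over the even polynomials above. It is $O(\varepsilon)$ by (9) and (10). The choice $h=\prod_{i<N}(u^2-y_i^2)$ shows that it is $\asymp\varepsilon$.

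By (11), $G(1,\cdot)$ is $O(\rho\varepsilon)$ on slab faces and $O(\varepsilon)$ on cap faces. Its divided differences in $u^2$ are thus $O(\varepsilon)$, and so is its norm. Hence it is $o(\varepsilon)$ at the inner nodes. By the quadrature rule, the last factor in (13) equals $a_0G(0,1)+o(\varepsilon)$. With (12), we conclude that $\langle|v|^2W\rangle$ is positive and $\asymp\varepsilon$. ∎

### C.3 The Prediction

**Lemma 7** *Suppose that, uniformly on $B$,*
$$
m=m_t+\rho^2Q+O(\rho^3),\qquad p=1+\rho\ell+O(\rho^2),
$$
*where $Q\in\Pi_2$ and the linear form $\ell$ are $O(1)$. Consider the following two cases.*

*(i) We have $t=0$ and $\ell=0$, and $Q$ is even in $u$ and even in $v$. Put $e=\rho^3$.*

*(ii) $N$ is odd. Put $e=\rho^2\varepsilon$.*

*In either case, if $\rho$, $|t|$ and $\eta/\rho^2$ are small enough, then $\hat f(0)=f_t(0)+O(\rho)$. For $t=0$, moreover,*
$$
\hat f(0)=\rho\langle QW_0\rangle+O\big((e+\eta)/\rho\big).
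$$

**Proof** We construct an approximate minimizer $\tilde f=f_t+\rho g_1+\rho^2g_2$. The term $g_1$ moves the slabs, and $g_2$ keeps their thickness unchanged.

*Step 1: The first-order term.* Define $g_1\in\Pi_q$ by
$$
[g_1,h]=\langle Qh\rangle-\rho^{-1}\langle\sigma(f_t)\ell h\rangle\qquad\forall h\in\Pi_q. \tag{14}
$$
The right side is $O(\|h\|)$, so $[g_1]=O(1)$. It vanishes on $E_l$ for $l\ge3$, so $g_1$ has degree at most two in $v$. In case (i), $g_1$ is even in $u$ and in $v$. For each face, put
$$
s_y(v)=-g_1(y,v)/f_t'(y).
$$
On slab faces, $s_y=O(1)$ by (10). We claim that the two faces $y<y'$ of a slab satisfy
$$
s_{y'}-s_y=O(\rho). \tag{15}
$$
As $f_t'$ has opposite signs at $y$ and $y'$, the slab contributes
$$
\pm\frac{(1+|m_t(y)|)\,\omega(y)}{2\rho}\ \overline{(s_{y'}-s_y)h}\,(y)+O(\|h\|)
$$
to $[g_1,h]$. Let $h$ be $s_{y'}-s_y$ times the product of the factors $u-y''$, with one face $y''$ from every other slab and every cap. Its degree is at most $N+1$ for even $N$ and $N+2$ for odd $N$, so $h\in\Pi_q$. The other slabs contribute $O(\|h\|)$, and the caps contribute nothing. Thus (14) gives $\rho^{-1}\|s_{y'}-s_y\|^2\le C\|s_{y'}-s_y\|$, which is (15).

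If there are caps, put $\delta=\varepsilon$ in case (i) and $\delta=\sqrt\varepsilon$ in case (ii). Then $g_1=O(\delta)$ *near the caps*, that is, where $1-|u|=O(\varepsilon)$ and $|v|=O(\sqrt\varepsilon)$. In case (ii), this is (10). In case (i), let $y$ be a cap face and test (14) with the product of $u-y''$ over all $2N-1$ other faces. This gives $\bar g_1(y)=O(\varepsilon)$, and the claim follows because $g_1$ is bounded and even in $v$.

*Step 2: The second-order term.* Choose a bounded $g_2\in\Pi_q$ such that, on the left face $y$ of each slab,
$$
g_2(y,v)=-\tfrac12f_t''(y)s_y(v)^2-\partial_ug_1(y,v)\,s_y(v)+O(\rho). \tag{16}
$$
For $N\ge3$, Lagrange interpolation in $u$ achieves this without error. It gives total degree at most $2\lfloor N/2\rfloor+3\le q$.

For $N=2$, we are in case (i). Then $g_1=\alpha_0+\alpha_1u^2+A(v)$ with a quadratic form $A$, and (15) forces $A=O(\rho^2)$. The right side of (16) is constant up to $O(\rho)$, so $g_2$ can be affine in $u$.

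If there are caps, we add a bounded polynomial in $u$ of degree at most $N$ that vanishes on the left slab faces and makes $g_2$ vanish at the poles. Then $g_2=O(\delta)$ near the caps, since $g_2$ is even in $v$ in case (i).

We now locate the faces of $\tilde f$. By Taylor's formula, (15) and (16),
$$
\tilde f\big(y+\rho s_y(v),v\big)=f_t(y)+O(\rho^3)
$$
for both faces of a slab. These two points have distance $\asymp\rho$, and $|\partial_u^2\tilde f|\asymp1$ nearby. So $|\partial_u\tilde f|\asymp\rho$ at both points. For a cap face, the same identity holds with error $O(\rho^2\delta)$, and $|\partial_u\tilde f|\asymp1$. Hence $\{|\tilde f|>1\}$ arises from $\{|f_t|>1\}$ by moving each face $y$ to a graph $u=\tilde y(v)$, where
$$
\tilde y(v)=y+\rho s_y(v)+\begin{cases}O(\rho^2)&\text{for slabs,}\\ O(\rho^2\delta)&\text{for caps.}\end{cases} \tag{17}
$$
There are no other components, by Lemma 4 and because $\|\tilde f-f_t\|=O(\rho)=o(\varepsilon)$.

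*Step 3: The gradient at $\tilde f$.* Let $[h]\le1$. Since $\{|\tilde f|>1\}$ has volume $O(\rho)$,
$$
\mathcal R'(\tilde f)h=\langle(1+\rho\ell)\sigma(\tilde f)h\rangle-\rho^2\langle Qh\rangle+O(\rho^3). \tag{18}
$$
We claim that
$$
\langle(\sigma(\tilde f)-\sigma(f_t))h\rangle=\rho^2[g_1,h]+O(e). \tag{19}
$$
The left side is a signed sum of integrals of $\phi=\frac12(1+|m_t|)h$ over the regions between old and new faces. For a slab face, (10) and (17) give
$$
\int_y^{\tilde y(v)}\phi\,du=\rho s_y\phi(y,v)+\tfrac12\rho^2s_y^2\,\partial_u\phi(y,v)+O(\rho^3).
$$
The two faces enter with opposite signs, so their quadratic terms cancel up to $O(\rho^3)$ by (15). The values of $v$ for which the boundary of $B$ interferes have measure $O(\rho)$ and contribute $O(\rho^3)$.

For a cap face, the integral equals $\rho s_y\phi(y,v)+O(\rho^2\delta\sqrt\varepsilon)$. Over an area $\asymp\rho/\varepsilon$, the error adds up to $O(\rho^3)$. The boundary of $B$ interferes on a fraction $O(\rho\delta/\varepsilon)$ of this area, which contributes
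$$
O\Big(\frac\rho\varepsilon\cdot\frac{\rho\delta}\varepsilon\cdot\rho\delta\sqrt\varepsilon\Big)=O(\rho^3\delta^2\varepsilon^{-3/2})=O(e).
$$
By (8), the linear terms of all faces add up to $\rho^2[g_1,h]$. This proves (19).

By (10) and (17), we also have $\langle(\sigma(\tilde f)-\sigma(f_t))\ell h\rangle=O(\rho^2)$. Insert this and (19) into (18), and use (7) and (14). By homogeneity,
$$
|\mathcal R'(\tilde f)h|\le Ce\,[h]\qquad\forall h\in\Pi_q. \tag{20}
$$

*Step 4: Quadratic growth.* We show that, for $[h]\le\rho$,
$$
\mathcal R(\tilde f+h)-\mathcal R(\tilde f)-\mathcal R'(\tilde f)h\ \ge\ c\rho[h]^2. \tag{21}
$$
By (3), the left side is at least
$$
c\sum_\pm\big\langle|\tilde f+h\mp1|\ \mathbf 1\{(\tilde f+h\mp1)(\tilde f\mp1)<0\}\big\rang\,.
$$
Fix a face $y$ and $v\in\frac12D_y$, and put $a=h(\tilde y(v),v)$. For a slab, $a=O(\rho^2)$, and $\partial_u(\tilde f+h)=O(\rho)$ nearby. On one side of $\tilde y(v)$, the integrand is therefore at least $|a|/2$ along a segment of length $c|a|/\rho$. For a cap, $a=o(\varepsilon)$, and the same holds with length $c|a|$. These segments are disjoint and lie in $B$. So the left side of (21) is at least $c\rho[h]_*^2$, where
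$$
[h]_*^2=\sum_yb_y\ \operatorname*{mean}_{v\in\frac12D_y}h(\tilde y(v),v)^2 .
$$
The new slabs still have thickness $\asymp\rho$, and the cap faces have moved by $o(\sqrt\varepsilon)$. The proof of (9) therefore also gives $\|h\|\le C[h]_*$. By (17), $[h]\le C([h]_*+\|h\|)$. This proves (21).

Finally, (9), (20) and (21) show that, for $[h]\le\rho$,
$$
(\mathcal R+\mathcal D)(\tilde f+h)-(\mathcal R+\mathcal D)(\tilde f)\ge c\rho[h]^2-C(e+\eta)[h].
$$
This is positive on the sphere $[h]=C'(e+\eta)/\rho$ for a large constant $C'$, and the radius of this sphere is at most $\rho$ by assumption. By convexity, $\hat f-\tilde f$ lies inside it. Hence
$$
\hat f(0)=f_t(0)+\rho g_1(0)+O\big((e+\eta)/\rho\big).
$$
For $t=0$, the even polynomial $W_0$ has degree at most $q-1$. So (14) and (7) give $g_1(0)=[g_1,W_0]=\langle QW_0\rangle$. ∎

## Appendix D. Proof of Theorem 1

### D.1 The Lower Bound

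**Lemma 8** *Let $P=P_\theta$. If $r$, $|\mu|/r^\beta$ and $\eta/r^\beta$ are small enough, then $\hat f(0)>0$.*

**Proof** It suffices to consider a sequence along which these three quantities tend to zero. We have $p=1$, $\rho\asymp r$ and
$$
m=\rho u+\rho^2Q,\qquad Q=\tau+\kappa|z|^2,\qquad\tau=\mu/\rho^2,\quad\kappa=\frac1{4|\xi|^2}\asymp1 .
$$

*Odd $q\ge3$.* Here $\rho^\beta=\rho^2\varepsilon$, so $\tau$ and $\eta/\rho^2$ are $o(\varepsilon)$. By Lemma 7, case (i), and Lemma 6(b),
$$
\hat f(0)=\rho\kappa\langle|z|^2W_0\rangle+o(\rho\varepsilon)>0 .
$$

*Even $q$.* Let $f$ be a limit point of $\hat f$. By Lemma 3, $f\in\mathcal M_0$. With the positive faces $y_i$ of $f_0$, put $\Omega_\rho=\prod_i(1-u^2/y_i^2)$, so that $\Omega_\rho\to\Omega$.

Fix $b\in(0,c_*)$. The polynomial $f_*+b\Omega$ is a proper convex combination of $f_*$ and $f_*+c_*\Omega$. It therefore touches $\pm1$ only where $f_*$ does, with nonzero second derivative at the inner nodes and nonzero first derivative at any endpoint node. Also, $f_0+b\Omega_\rho$ agrees with $f_0$ at all faces. So, for small $\rho$,
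$$
\sigma(f_0+b\Omega_\rho)=\sigma(f_0).
$$
Since $\sigma(f_0)$ is an odd function of $u$, equation (7) holds on all of $\Pi_{2N}$. Hence $f_0+b\Omega_\rho$ minimizes $\mathcal R_0$ on $\Pi_q$.

Whenever $\|g\|\le1+o(1)$, formula (3) gives $\mathcal R(g)=\mathcal R_0(g)-\rho^2\kappa\langle|z|^2g\rangle+o(\rho^2)$. Comparing $\hat f$ with $f_0+b\Omega_\rho$, and using $\eta=o(\rho^2)$, we obtain
$$
\langle|z|^2f\rangle\ge\langle|z|^2(f_*+b\Omega)\rangle .
$$
Let $b\uparrow c_*$. By Lemma 5(a), $f=f_*+c_*\Omega$. Thus $\hat f(0)\to c_*>0$.

*The case $q=1$.* Suppose that $\hat f(0)\le0$, and let $A=\{\hat f>1\}$. Then $-A$ is disjoint from $A$ and lies in $\{\hat f<-1\}$. By (3), the right derivative of $\mathcal R$ at $\hat f$ in the direction of the constant $1$ is at most
$$
-\rho^2\langle Q\rangle+\rho^2\langle Q\mathbf 1_A\rangle\le\rho^2\big(|\tau|-\tfrac\kappa2\langle|z|^2\rangle\big)<-\eta .
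$$
Since $\|\hat f\|<2$ by Lemma 3, this contradicts minimality. ∎

We first prove the bound $c/k$. Let $\theta_0=\frac14$ and $\theta_1=\frac14+c_1k^{-1/2}$ with a small constant $c_1$. The points $\xi$ with $|\xi|^2$ in the middle third of $[\theta_0,\theta_1]$ have probability $\asymp k^{-1/2}$. At these points, the two regression functions have opposite signs and modulus $\asymp k^{-1/2}$.

Given the inputs, the prediction at $\xi$ depends on only $k$ labels. Their joint laws under $P_{\theta_0}$ and $P_{\theta_1}$ have Kullback–Leibler divergence $O(c_1^2)$. By Pinsker's inequality, the two error probabilities at $\xi$ add up to at least $\frac12$. By (1),
$$
\mathcal E_n(P_{\theta_0})+\mathcal E_n(P_{\theta_1})\ge c/k .
$$

This proves (a) unless $kr_n^{2\beta}$ exceeds a large constant. In that case, since $\beta<3$, Lemma 2 shows that the hypotheses of Lemma 8 hold with probability at least $\frac12$ whenever $|\mu|\le c_2r_n^\beta$, for a small constant $c_2$. So every $\xi$ with $-c_2r_n^\beta\le\mu<0$ is misclassified with probability at least $\frac12$. By (1), $\mathcal E_n(P_{\theta_0})\ge cr_n^{2\beta}$. This proves (a).

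### D.2 The Upper Bound

**Lemma 9** *Let $q\in\{5,9,13,\dots\}$ and $P\in\mathcal P$. If $r$ and $\eta/r^2$ are small enough and $|\mu|>C(r^\beta+\eta)$, then $\mu\hat f(0)>0$.*

**Proof** By flipping the labels, we may assume that $\mu>0$.

First let $\mu\ge2Mr$. Then $Mr\le m\le1-1/M$ on the neighborhood. Also, $p\ge c$ on a ball of radius $\frac12$ inside $B$. Hence
$$
\mathcal R(f)-\mathcal R(1)\ge\big\langle p\min\big(m,\tfrac{1-m}2\big)|f-1|\big\rangle\ge cr\|f-1\| .
$$
As $\eta<cr$, it follows that $\hat f\equiv1$.

Now let $\mu<2Mr$. Then the neighborhood lies in $\mathcal X$, $\rho\asymp r$, and $t=\mu/\rho$ is bounded. Taylor's formula gives the expansions in Lemma 7, with a quadratic form $Q$. Fix $t_0>0$ so small that Lemmas 6 and 7 apply for $t\le t_0$.

For $t\ge t_0$, the claim follows from Lemmas 3 and 5(b) by compactness. For $t\le t_0$, Lemmas 6(a) and 7 give $\hat f(0)\ge ct-C\rho$. This is positive if $t\ge C_1\rho$ for a suitable constant $C_1$.

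For $t<C_1\rho$, apply Lemma 7, case (ii), with $0$ in place of $t$ and $t/\rho+Q$ in place of $Q$. By Lemma 6,
$$
\hat f(0)=t\langle W_0\rangle+O(\rho\varepsilon+\eta/\rho)\ \ge\ \rho^{-1}\big(c\mu-C(r^\beta+\eta)\big).\qquad∎
$$

By Lemmas 2 and 9, the probability of a wrong sign at $\xi$ is at most
$$
\mathbf 1\{|\mu|\le Cr_n^\beta\}+Ce^{-ck\mu^2}+Ce^{-ckr_n^4} .
$$
The assumption on $k$ gives $kr_n^4\ge(\log n)^{1+4/d}$. So the last term is $O(1/n)$.

The lower bound on $|\nabla m|$ and the upper bound on the second derivatives imply $P_X(|m|\le s)\le Cs$, uniformly over $\mathcal P$. Insert the three terms into (1), and sum the second one over dyadic ranges of $|\mu|\sqrt k$. This gives
$$
\mathcal E_n(P)\le C\big(r_n^{2\beta}+1/k\big),
$$
which is (b). ∎
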